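# Global Exact Safe Extremum Seeking with Assignable Rates of Attractivity and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an extremum seeking algorithm that keeps finitely many measured barrier functions above an envelope chosen by the user while it minimizes a measured objective. From a safe initial condition, the barrier value satisfies $h(\theta(t))\ge h(\theta(0))e^{-ct}$ for any assigned $c>0$, with no residual term. From an unsafe one, the parameter approaches the safe set at the assigned rate, enters it by an assigned deadline and stays there. The maps may be nonconvex, the initial condition is arbitrary, and no design constant has to be small or large. Every limit point of the parameter is a Karush–Kuhn–Tucker (KKT) point. At a regular KKT point, convergence takes place at any assigned exponential rate compatible with the envelope, and the gain and dither frequency stay bounded. The corresponding results of Williams, Krstic and Scheinker are local and practical, and concern a quadratic objective and one affine barrier. We also prove exact safety for drifting barriers and show that several of the remaining restrictions are necessary.

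## 1 Introduction

This paper introduces Exactly Safe Extremum Seeking (ESfES), an algorithm for the problem

$$\min_{\theta\in\mathbb R^n} J(\theta)\quad\text{subject to}\quad h(\theta):=\min_{1\le i\le m}h_i(\theta)\ge0. \tag{1}$$

The functions $J,h_1,\dots,h_m$ are unknown. Only their values at the current parameter $\theta(t)$ are measured, and the constraint matters along the whole trajectory.

Williams, Krstic and Scheinker [1] designed an extremum seeking (ES) algorithm, ASfES, for which

$$h(\theta(t))\ge h(\theta(0))e^{-ct}+O(1/\omega_{\rm f}+1/\omega+a). \tag{2}$$

The attractivity rate $c$ is assigned by the user. The remainder depends on a filter rate $\omega_{\rm f}$, the dither frequency $\omega$ and the dither amplitude $a$. They also prove convergence to a neighborhood of the constrained minimum. Their theorems require a strongly convex quadratic $J$, one affine barrier, an initial state close to the equilibrium, and frequencies above unknown thresholds. They describe a tradeoff between assigning $c$ and obtaining a large region of attraction. Their Newton variant assigns the convergence rate of the parameter only for $n=1$.

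We show that a different algorithm removes all of these restrictions at once, together with the remainder in (2) for safe initial conditions.

### 1.1 Literature (safe ES, barrier flows, adaptive gains)

The stability theory of ES begins with [5]. Constrained schemes based on modified barriers and on projections appear in [6,7]. Besides [1], three papers are closest to this one.

- The safety-filtered scheme of [2] is semiglobally practically stable and practically safe. Its adaptation has to be slow, so its attractivity rate cannot be assigned.
- The scheme of [3] allows several inequality and equality constraints. Its ES theorem, given with a proof sketch, is again semiglobal and practical. It assumes a unique KKT point and accurate initial estimates, and the rate is proportional to two small gains.
- The logarithmic barrier scheme of [4] is strictly safe from compact subsets of the interior, for small enough amplitude and large enough frequency. Convergence is local and practical, and no rate is assigned.

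Delayed measurements, which we do not treat, are the subject of [8]; we know that paper only by its title. The discrete-time methods of [9,10] keep their samples feasible, given a feasible start and known smoothness bounds.

Our safety filter is a relaxed form of the control barrier function (CBF) quadratic program [11] and the safe gradient flow [12]. Prescribed constraint transients and recovery deadlines are obtained in [13,14,15], where derivatives are available.

The other ingredients also have precedents. A feedback term that becomes singular at a prescribed boundary comes from funnel control [16]; see [17] for its relation to CBFs. Monotone gains with a dead zone come from universal adaptive control [18]. Suttner [19] adapts the dither frequency, and Yilmaz, Diagne and Krstic [20] obtain unbiased convergence by exponentially shrinking the dither. Least-squares gradient estimates are used for ES in [21,22].

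### 1.2 Results and Contribution

ESfES is a finite-dimensional differential equation with a locally Lipschitz right-hand side. Under a constraint qualification and growth conditions, it has the following properties for all positive values of its design constants.

1. The applied parameter, dither included, satisfies the assigned safety bound exactly. The initial condition may be unsafe and far from the optimizer (Theorem 2).
2. The parameter converges to the KKT set with no bias, for nonconvex problems with several constraints (Theorem 1).
3. At a regular KKT point the convergence rate is assigned as well, in every dimension, and the gain and frequency stay bounded (Theorem 1).

To our knowledge, no earlier ES scheme for unknown constraints has the first property, even on the problem class of [1].

The main step is a relation between the safety margin and an adaptive gain $\kappa$. The adaptation law keeps the normalized margin above a multiple of $\kappa^{-1}$, however poor the gradient estimates are. The dither and the estimation errors are of order $\kappa^{-2}$. If the margin were to collapse, these errors would become negligible in comparison, and the safety filter would stop the collapse. No averaging or singular perturbation theorem is used.

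As in [1], the maps are static and the main theorems assume exact measurements. We prove convergence, not Lyapunov stability, and we do not treat equality constraints. The bounds on gain and frequency depend on the maps and the initial state.

Organization: Sections 2 and 3 give the algorithm and the main results. Convergence is studied in Section 4 and safety in Section 5. Section 6 treats drifting barriers, Section 7 gives the limits of assignability, and Section 8 has examples. The appendix contains auxiliary proofs and assembles the main theorems.

## 2 Algorithm

### 2.1 Exactly Safe Extremum Seeking

The user selects constants $k,\mu_0,\omega>0$, a start time $t_0\ge0$, and an envelope $b(t)$ above which $h(\theta(t))$ must stay. The parameter is held constant on $[0,t_0]$. Write $f_0=J$ and $f_i=h_i$, and let

$$S(\tau)=(\sin\tau,\sin2\tau,\dots,\sin n\tau)^T .$$

For $t\ge t_0$ and $j=0,\dots,m$, the dynamics are

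$$\dot\theta=\omega\kappa v+a\Omega S(\tau),\qquad \dot\tau=\Omega, \tag{3}$$

$$\dot\kappa=\max\{0,\ \nu(1+q^{-3})-\kappa\}, \tag{4}$$

$$\dot\xi=\omega_{\rm f}z,\qquad \dot\eta_j=\omega_{\rm f}\,(f_j(\theta)-\eta_j), \tag{5}$$

$$\dot Q=\omega_{\rm f}\,(zz^T-Q),\qquad \dot P_j=\omega_{\rm f}\,\big(z\,(f_j(\theta)-\eta_j)-P_j\big). \tag{6}$$

Here $z=\theta-\xi$. The states $\theta,\xi,P_j$ lie in $\mathbb R^n$, the states $\tau,\kappa,\eta_j$ are scalars, and $Q$ is a symmetric $n\times n$ matrix.

The remaining signals are computed in the following order. First,

$$\mu=\mu_0e^{-kt},\qquad a=\frac{\mu}{\kappa^2},\qquad q=\frac{h(\theta)-b}{\mu},\qquad g_i=h_i(\theta)-b-\mu .$$

Thus $\mu$ is the desired margin above the envelope, $q$ is the actual margin in units of $\mu$, and $a$ is the dither amplitude. Next come the gradient estimates and the nominal direction:

$$G_j=Q^{-1}P_j,\qquad N=\sqrt{1+|G_0|^2},\qquad u=-G_0/N .$$

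The safety filter is the strongly convex program

$$v=\operatorname*{arg\,min}_{|w|\le2}\Big\{\tfrac12|w-u|^2+\Pi(y(w))\Big\},\qquad y_i(w)=-\frac{g_i+G_i^Tw}{a}, \tag{7}$$

where

$$\Pi(y)=\max_{p\in\Delta}\big(p^Ty-\tfrac12|p|^2\big),\qquad \Delta=\Big\{p\in\mathbb R^m_{\ge0}:\sum_ip_i\le1\Big\}.$$

The function $\Pi$ is the Moreau smoothing of $\max\{0,y_1,\dots,y_m\}$. Unlike a filter with hard constraints, (7) is feasible for all values of the estimates. Finally,

$$\nu=1+\frac{|v|}{\mu},\qquad \Omega=2\omega\kappa^3\nu,\qquad \omega_{\rm f}=\Omega+3\Big(k+\frac{2\dot\kappa}{\kappa}\Big), \tag{8}$$

with $\dot\kappa$ given by (4). There is no algebraic loop, and no measurement is differentiated.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The index $i$ ranges over $1,\dots,m$. Set

$$\mathcal C_s=\{\theta:h(\theta)\ge-s\},\qquad r=\sup_{t\ge0}\,(-b(t))_+ .$$

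The safe set is $\mathcal C_0$, and $J_s^*$ is the minimum of $J$ on it. The letter $C$ and the symbol $O(\cdot)$ involve constants that may depend on the maps, the design and the solution, but not on time.

The KKT residual is

$$R(\theta,\Lambda)=\Big|\nabla J(\theta)-\sum_i\Lambda_i\nabla h_i(\theta)\Big|+\sum_i|\min\{\Lambda_i,h_i(\theta)\}| .$$

A point $\theta^\circ$ is a KKT point with multiplier $\Lambda^\circ$ if $R(\theta^\circ,\Lambda^\circ)=0$. We call it *regular* if the multiplier is unique and, near $(\theta^\circ,\Lambda^\circ)$,

$$|\theta-\theta^\circ|+|\Lambda-\Lambda^\circ|\le C\,R(\theta,\Lambda). \tag{9}$$

Independent active gradients and the second-order sufficient condition imply regularity. Nondegenerate saddle points are also regular (Lemma 5 in the appendix).

## 3 Main Results

**Assumption 1.** The objective $J$ is $C^2$. On $\mathcal C_{r+1}$, both $\nabla^2J$ and $\nabla J/(1+|J|)$ are bounded. The sets $\{\theta\in\mathcal C_{r+1}:J(\theta)\le s\}$, $s\in\mathbb R$, are compact.

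**Assumption 2.** Each $h_i$ is $C^2$, with $\nabla h_i$ and $\nabla^2h_i$ bounded on $\mathcal C_{r+1}$.

**Assumption 3.** There is $\gamma>0$ such that, whenever $-r\le h(\theta)\le\gamma$, some unit vector $d_0$ satisfies $\nabla h_i(\theta)^Td_0\ge\gamma$ for all $i$ with $h_i(\theta)\le h(\theta)+\gamma$.

**Assumption 4.** The constants $k,\mu_0,\omega$ are positive. The envelope $b$ is $C^1$ and satisfies

$$b(t)\to0,\qquad \sup_t e^{kt}\dot b(t)<\infty,\qquad \dot b(t)<0\ \text{ whenever } b(t)>0 .$$

The initial state satisfies $h(\theta(t_0))>b(t_0)$, $\kappa(t_0)\ge1$ and $Q(t_0)\succ0$, and is otherwise arbitrary.

The algorithm uses none of the bounds in Assumptions 1–3. For the problems of [1], these three assumptions hold for every $r$.

If $\mathcal C_{r+1}$ is compact, Assumptions 1 and 2 only require $C^2$ maps. In that case Assumption 3 follows by compactness from the extended Mangasarian–Fromovitz condition

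$$0\notin\operatorname{conv}\{\nabla h_i(\theta):h_i(\theta)=h(\theta)\}\qquad\text{whenever } -r\le h(\theta)\le0 .$$

Critical points of $h$ inside the safe set are allowed.

The first result concerns convergence.

**Theorem 1 (Global Exact Convergence with Assignable Rate).** *Under Assumptions 1–4, the system (3)–(8) has a unique solution on $[t_0,\infty)$, and $\theta(t)$ is bounded. Moreover:*

1. *Every limit point of $\theta(t)$ is a KKT point of (1). If $J$ is convex and each $h_i$ is concave, then $J(\theta(t))\to J_s^*$.*
2. *The residual satisfies*
$$\min_{s\in[t,t+2]}\ \inf_{\Lambda\ge0}R(\theta(s),\Lambda)=O\Big(e^{-kt/3}+\max_{[t,t+2]}|b|\Big).$$
3. *Suppose that some limit point $\theta^\circ$ is regular, and that either $h(\theta^\circ)>0$ or $|\dot b|=O(e^{-kt})$. Then $\kappa$, $\Omega$ and $\omega_{\rm f}$ are bounded, and*
$$|\theta(t)-\theta^\circ|+|\dot\theta(t)|=O(e^{-kt}).$$

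The second result replaces (2).

**Theorem 2 (Exact Safety with Assignable Attractivity Rate).** *Under Assumptions 1–4, $h(\theta(t))>b(t)$ for all $t\ge t_0$. In particular, let $h^0=h(\theta(0))$ and let $c>0$ be arbitrary.*

1. *If $h^0>0$, take any $t_0>0$ and $b(t)=h^0e^{-ct}$, so that $r=0$. Then*
$$h(\theta(t))\ge h(\theta(0))\,e^{-ct}\qquad\text{for all }t\ge0. \tag{10}$$
2. *If $h^0\le0$, take $t_0=0$, any $\epsilon,T_s>0$, and let $b$ be the right side of (11), so that $r=\epsilon-h^0$. Then*
$$h(\theta(t))>(h(\theta(0))-\epsilon)\,e^{-ct}\,(1-t/T_s)_+^2\qquad\text{for all }t\ge0. \tag{11}$$
*Hence $h(\theta(t))>0$ for all $t\ge T_s$.*

The envelope in (11) satisfies $|\dot b|=O(e^{-kt})$ for every $k$, and the envelope in (10) does so for $k\le c$. Section 7 shows that $k\le c$ is necessary when (10) holds and the limit lies on the boundary. It also shows that $\epsilon$ cannot be zero.

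## 4 Convergence

By Lemma 1 below, the right-hand side of (3)–(6) is continuous in $t$ and locally Lipschitz in the state on the open set

$$\mathcal D=\{h(\theta)>b(t),\ \kappa>0,\ Q\succ0\}.$$

Let $[t_0,T)$ be the maximal interval of the unique solution in $\mathcal D$. On it, $\theta\in\mathcal C_r$, the gain $\kappa\ge1$ is nondecreasing, and $a$ is nonincreasing. "Eventually" means for all $t$ close enough to $T$.

Sections 4.1–4.3 hold for any $T$. Sections 4.4 and 4.5 assume $T=\infty$, which Section 5 proves from Sections 4.1–4.3 alone.

### 4.1 The Safety Filter

Define $\lambda=\nabla\Pi(y(v))/a$. The next two lemmas are proved in the appendix.

**Lemma 1.** *The vector $v$ is a locally Lipschitz function of $(u,g_i,G_i,a)$ for $a>0$, and $\lambda\ge0$. For every $d$ with $|d|\le1$,*

$$\min_i(g_i+G_i^Tv)\ge\min\big\{0,\ \min_i(g_i+G_i^Td)\big\}-3a, \tag{12}$$

$$\sum_i\lambda_i(g_i+G_i^Td)\le(v-u)^T(d-v). \tag{13}$$

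*If $|v|<2$ and $a\sum_i\lambda_i<1$, then*

$$v=u+\sum_i\lambda_iG_i,\qquad \rho_i:=g_i+G_i^Tv+a^2\lambda_i\ge0,\qquad \lambda_i\rho_i=0. \tag{14}$$

**Lemma 2.** *There is $\delta\in(0,\gamma/2]$ with the following property. If $\theta\in\mathcal C_r$ and $|G_i-\nabla h_i(\theta)|\le\gamma/2$ for all $i$, then some $d$ with $|d|\le1$ satisfies*

$$h_i(\theta)+G_i^Td\ge\min\{h(\theta)+\delta,\ \gamma\}\qquad\text{for all } i.$$

### 4.2 The Margin and the Gradient Estimates

Since $\Omega>0$, the phase $\tau$ can serve as a time variable. A prime denotes $d/d\tau$. Put

$$\beta=-\frac{a'}{a}=\frac{k+2\dot\kappa/\kappa}{\Omega}\ge0,\qquad \ell=\frac{\omega_{\rm f}}{\Omega}=1+3\beta .$$

From (3) and (8),

$$\theta'=a\Big(S(\tau)+\frac{v}{2\mu\nu}\Big),\qquad \frac{|v|}{2\mu\nu}\le\frac12,\qquad |\dot\theta|\le C\kappa\mu\nu. \tag{15}$$

**Lemma 3.** *On $[t_0,T)$ we have $q^{-1}\le C\kappa$ and $\beta\le C$.*

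*Proof.* The function $q$ is locally Lipschitz in time. By (15), Assumption 2 and $\dot b\le C\mu$, there is $C_1$ such that, almost everywhere,

$$\dot q=\frac1\mu\Big(\frac{d}{dt}h(\theta)-\dot b\Big)+kq\ \ge\ -C_1\kappa\nu .$$

Let $C_2=\max\{2,\,2C_1,\,q(t_0)^{-2}\}$ and $F=q^{-2}-C_2\kappa^2$, so that $F(t_0)\le0$.

Where $F>0$ we have $q<1$ and $q^{-3}>2\kappa$. Since $\nu\ge1$, (4) then gives $\dot\kappa\ge\nu q^{-3}/2$. Hence

$$\frac{d}{dt}q^{-2}\le2C_1\kappa\nu q^{-3}\le4C_1\kappa\dot\kappa\le C_2\frac{d}{dt}\kappa^2 .$$

Thus $\dot F\le0$ almost everywhere on $\{F>0\}$, and so $F\le0$ throughout. This proves the first bound. It implies $\dot\kappa\le\nu(1+q^{-3})\le C\Omega$, which with $\Omega\ge2\omega$ proves the second. ∎

**Lemma 4.** *On $[t_0,T)$ we have $Q\succeq C^{-1}a^2I$ and $|G_j-\nabla f_j(\theta)|\le Ca$ for $j=0,\dots,m$.*

*Proof.* For $0\le\alpha\le3$,

$$X'=-\ell X+O(a^\alpha)\quad\Longrightarrow\quad X=O(a^\alpha). \tag{16}$$

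Indeed, $(X/a^\alpha)'=-(\ell-\alpha\beta)X/a^\alpha+O(1)$ and $\ell-\alpha\beta\ge1$.

By Lemma 3, $\ell$ is bounded. Applying (16) to $z'=-\ell z+\theta'$ gives $z=O(a)$. Applying it to (6) then gives $Q=O(a^2)$. For fixed $j$ define

$$E_1=f_j(\theta)-\eta_j-z^T\nabla f_j(\theta),\qquad E_2=P_j-Q\nabla f_j(\theta).$$

Differentiation yields

$$E_1'=-\ell E_1-z^T\nabla^2f_j\,\theta',\qquad E_2'=-\ell E_2+\ell zE_1-Q\nabla^2f_j\,\theta'. \tag{17}$$

By (16), $E_1=O(a^2)$ and then $E_2=O(a^3)$. Since $G_j-\nabla f_j(\theta)=Q^{-1}E_2$, it remains to bound $Q$ from below.

The vector $\zeta=z/a$ satisfies

$$\zeta'+(\ell-\beta)\zeta=S+\frac{v}{2\mu\nu}.$$

Fix a unit vector $w$ and a phase interval $\mathcal I=[l\pi,(l+1)\pi]$, $l\in\mathbb Z$, traversed by the solution. The function $\phi=w^TS$ vanishes at both ends of $\mathcal I$, and $\int_{\mathcal I}\phi^2\,d\tau=\pi/2$. Multiply the equation by $\phi w^T$ and integrate by parts. By (15) and the Cauchy–Schwarz inequality,

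$$\int_{\mathcal I}\big((\ell-\beta)\phi-\phi'\big)\,w^T\zeta\,d\tau\ \ge\ \frac\pi2-\frac12\int_{\mathcal I}|\phi|\,d\tau\ \ge\ \frac\pi2\Big(1-\frac1{\sqrt2}\Big).$$

The first factor of the integrand is bounded. Therefore $\int_{\mathcal I}(w^T\zeta)^2d\tau\ge C^{-1}$, uniformly in $w$ and $\mathcal I$.

The matrix $\bar Q=Q/a^2$ obeys $\bar Q'=-(1+\beta)\bar Q+\ell\zeta\zeta^T$. With $\tau_0=\tau(t_0)$, this gives

$$\bar Q(\tau)\succeq e^{-C(\tau-\tau_0)}\bar Q(\tau_0)+\int_{\tau_0}^{\tau}e^{-C(\tau-s)}\zeta(s)\zeta(s)^T\,ds .$$

For $\tau\le\tau_0+2\pi$, the first term is uniformly positive definite. For larger $\tau$ the second term is, because $[\tau-2\pi,\tau]$ contains an interval $\mathcal I$. ∎

### 4.3 Removing the Dither

Suppose that $a\to0$ as $t\to T$. This holds if $T=\infty$ or if $\kappa$ is unbounded. Since $a$ is nonincreasing, the second mean value theorem gives

$$\Big|\int_{\tau_1}^{\tau_2}aS\,d\tau\Big|\le2\sqrt n\,a(\tau_1)\qquad(\tau_1\le\tau_2).$$

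Hence the improper integral in

$$\hat\theta(t)=\theta(t)+\int_t^Ta(s)\,\Omega(s)\,S(\tau(s))\,ds$$

converges, and

$$\dot{\hat\theta}=\omega\kappa v,\qquad |\hat\theta-\theta|\le2\sqrt n\,a. \tag{18}$$

The curve $\hat\theta$ is used only in the analysis. By Assumption 2, $\mathcal C_{r+1}$ contains a neighborhood of $\mathcal C_r$ of fixed radius. It therefore eventually contains the segment from $\theta$ to $\hat\theta$. With Lemma 4 we obtain, eventually,

$$h_i(\hat\theta)=h_i(\theta)+O(a),\qquad \nabla f_j(\hat\theta)=G_j+O(a). \tag{19}$$

### 4.4 Convergence to the KKT Set

**Proposition 1.** *If $T=\infty$, then $\theta$ is bounded, all of its limit points are KKT points, and statement 2 of Theorem 1 holds.*

*Proof.* All estimates below hold eventually.

*Step 1: the multipliers are bounded.* Lemma 4 allows us to take $d$ from Lemma 2. Since $h(\theta)>b$ and $b,\mu\to0$,

$$g_i+G_i^Td\ge\min\{\delta-\mu,\ \gamma-b-\mu\}\ge\delta/2 .$$

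The right side of (13) is at most $9$, so $\sum_i\lambda_i\le18/\delta$. Taking $d=0$ in (13) gives

$$-u^Tv\le-|v|^2-\sum_i\lambda_ig_i. \tag{20}$$

Since $g_i>-\mu$, this implies $|v|^2\le|v|+C\mu$, and hence $|v|<2$. As $a\to0$, the relations (14) hold.

*Step 2: descent.* Let $\hat g_i=h_i(\hat\theta)-b-\mu$, which equals $g_i+O(a)$. From (14), (18), (19) and $\kappa a\le\mu$,

$$\dot{\hat g}_i=\omega\kappa(\rho_i-\hat g_i)-\dot b+O(\mu). \tag{21}$$

Because $\rho_i\ge0$ and $\dot b\le C\mu$, the function $\psi_i=(-\hat g_i)_+$ satisfies

$$\dot\psi_i\le-\omega\kappa\psi_i+C\mu\qquad\text{almost everywhere}. \tag{22}$$

Hence $\kappa\psi_i$ is integrable at infinity, as is $\kappa a$.

Let $V=1+J(\hat\theta)-\min_{\mathcal C_{r+1}}J$, so that $V\ge1$. Assumption 1 and (19) give $1\le N\le CV$. Using $G_0=-Nu$ and (20),

$$\dot V\le\omega\kappa\,(-Nu^Tv+Ca)\le-\omega\kappa|v|^2+C\kappa\Big(a+\sum_i\psi_i\Big)V .$$

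By Gronwall's inequality $V$ is bounded. So $\theta$ and $N$ are bounded, and a further integration gives

$$\int^\infty\kappa|v|^2\,dt<\infty. \tag{23}$$

*Step 3: the residual.* Put $\Lambda=N\lambda$, a bounded nonnegative vector. By (14) and Lemma 4,

$$\nabla J(\theta)-\sum_i\Lambda_i\nabla h_i(\theta)=-Nv+O(a).$$

If $\lambda_i=0$, then $|\min\{\Lambda_i,h_i(\theta)\}|\le|b|$, because $h_i(\theta)>b$. If $\lambda_i>0$, then $\rho_i=0$, so $|h_i(\theta)|\le C(|v|+\mu+|b|)$. Therefore

$$R(\theta,\Lambda)\le C(|v|+\mu+|b|). \tag{24}$$

Define $t^+$ by $\int_t^{t^+}\omega\kappa\,ds=1$, and let

$$W(t)=\Big(\int_t^{t^+}\omega\kappa|v|^2\,ds\Big)^{1/2}.$$

Choose $\bar t\in[t,t^+]$ that minimizes $|v|$. By (18) and the Cauchy–Schwarz inequality,

$$|v(\bar t)|\le W(t),\qquad |\theta(\bar t)-\theta(t)|\le W(t)+C\mu(t). \tag{25}$$

By (23), $W(t)\to0$. So (24) and (25) show that every limit point of $\theta$ is a KKT point, with a multiplier of norm at most $\limsup_t|\Lambda(t)|$.

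*Step 4: the residual rate.* Let $v_t=\min_{[t,t+2]}|v|$. By (4), $\dot\kappa\ge\nu-\kappa$. For $s\in[t+1,t+2]$ this gives

$$\kappa(s)\ge e^{-1}\int_{s-1}^s\nu\ \ge\ e^{-1}v_t/\mu(t).$$

Now (23) implies $v_t^3\le C\mu(t)$, and (24) completes the proof. ∎

### 4.5 The Assigned Rate

**Proposition 2.** *If $T=\infty$, then statement 3 of Theorem 1 holds.*

*Proof.* We keep the notation of the preceding proof.

*Step 1: the parameter converges.* If a sequence of limit points tends to $\theta^\circ$, their bounded multipliers tend to the unique multiplier $\Lambda^\circ$. By (9), those points eventually equal $\theta^\circ$. Thus $\theta^\circ$ is isolated in the limit set. That set is connected, so $\theta(t)\to\theta^\circ$.

*Step 2: $|v|$ measures the error.* Let $\mathcal L=J-\sum_i\Lambda_i^\circ h_i$ and $\mathcal A=\{i:\Lambda_i^\circ>0\}$. By (14) and (19),

$$\nabla\mathcal L(\hat\theta)^Tv=-N|v|^2+\sum_i(\Lambda_i-\Lambda_i^\circ)(\rho_i-g_i-a^2\lambda_i)+O(a|v|).$$

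Here $(\Lambda_i-\Lambda_i^\circ)\rho_i=-\Lambda_i^\circ\rho_i\le0$. For $i\notin\mathcal A$ we have $-\Lambda_ig_i\le|\Lambda_i-\Lambda_i^\circ|\,\mu$. Consequently,

$$\nabla\mathcal L(\hat\theta)^Tv\le-|v|^2+C\mu|v|+C|\Lambda-\Lambda^\circ|\Big(\mu+\sum_{i\in\mathcal A}|g_i|\Big). \tag{26}$$

Since $\nabla\mathcal L(\hat\theta)\to0$ and $g_i\to0$ for $i\in\mathcal A$, it follows that $v\to0$. Then (24) and uniqueness of the multiplier give $\Lambda\to\Lambda^\circ$.

The term $|b|$ can now be dropped from (24). If $h(\theta^\circ)>0$, then $\mathcal A$ is empty, and eventually $h_i(\theta)>0$, $\rho_i>0$ and $\lambda_i=0$ for all $i$. Otherwise $|\dot b|\le C\mu$ by hypothesis, and so $|b|\le C\mu$. In both cases (9) gives

$$|\theta-\theta^\circ|+|\Lambda-\Lambda^\circ|\le C(|v|+\mu). \tag{27}$$

The quantities $|\nabla\mathcal L(\hat\theta)|$ and $|g_i|$, $i\in\mathcal A$, are at most $C(|\theta-\theta^\circ|+\mu)$. So (26) and (27) yield $|v|^2\le C(|v|+\mu)(|\theta-\theta^\circ|+\mu)$, and therefore

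$$|v|\le C(|\theta-\theta^\circ|+\mu). \tag{28}$$

*Step 3: the gain is bounded.* Suppose that $\kappa\to\infty$. For $i\in\mathcal A$ we eventually have $\lambda_i>0$, hence $\rho_i=0$. Then (21) reads $\dot{\hat g}_i=-\omega\kappa\hat g_i+O(\mu)$, which gives $g_i=O(\mu)$.

Set $\Phi=\mathcal L(\hat\theta)-\mathcal L(\theta^\circ)$. From (26), (27) and $\nabla\mathcal L(\theta^\circ)=0$,

$$\dot\Phi\le\omega\kappa\big(-\tfrac12|v|^2+C\mu^2\big),\qquad |\Phi|\le C(|v|^2+\mu^2). \tag{29}$$

Thus there are constants $c_1,C_3>0$ such that, eventually,

$$\dot\Phi\le-c_1\kappa\,(|\Phi|-C_3\mu^2).$$

We bound $\Phi$ on both sides, since $\theta^\circ$ may be a saddle point.

- If $\Phi<-C_3\mu^2$ at some such time, then $\Phi$ decreases from then on, because $\mu$ decreases. This contradicts $\Phi\to0$.
- Once $c_1\kappa>4k$, the ratio $Y=\Phi/\mu^2$ satisfies $\dot Y\le(2k-c_1\kappa/2)Y<0$ whenever $Y\ge2C_3$. So $Y$ is bounded above.

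Hence $|\Phi|\le C\mu^2$. Integrating the first inequality of (29) over $[t,t^+]$ gives $W(t)\le C\mu(t)$. By (25), and by (27) at time $\bar t$, we get $|\theta(t)-\theta^\circ|\le C\mu(t)$. By (28), $\nu$ is bounded.

Next, (22) and $\kappa\to\infty$ give $\psi_i/\mu\to0$. Also $a/\mu=\kappa^{-2}\to0$. It follows that

$$q=1+\min_i g_i/\mu\ge1-o(1).$$

So $\nu(1+q^{-3})$ is bounded, and (4) gives $\dot\kappa=0$ once $\kappa$ is large. This contradiction shows that $\kappa$ is bounded.

*Step 4: the rate.* By (4), $\nu\le\kappa+\dot\kappa$. With (15) and the boundedness of $\kappa$,

$$|\theta(t)-\theta^\circ|\le C\int_t^\infty\mu\,(\kappa+\dot\kappa)\,ds\le C\mu(t).$$

By (28), $\nu$ is bounded. Hence $\Omega$ and $\omega_{\rm f}=\ell\Omega$ are bounded, and (15) gives $|\dot\theta|\le C\mu$. ∎

## 5 Safety

The inequality $h(\theta)>b$ holds as long as the solution exists in $\mathcal D$. We must exclude that the solution reaches the envelope, or that the gain blows up, in finite time.

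**Proposition 3 (Forward Completeness).** *Under Assumptions 1–4, $T=\infty$.*

*Proof.* Suppose $T<\infty$. Then $\mu\ge\mu_T:=\mu(T)>0$ and $\nu\le1+2/\mu_T$.

Assume first that $\kappa\to\infty$. Section 4.3 applies, and we set $\hat s=h(\hat\theta)-b$. By (19) and Lemma 3, eventually

$$\hat s\ge\mu q-Ca\ge\mu\Big(\frac1{C\kappa}-\frac C{\kappa^2}\Big)>0. \tag{30}$$

Let $s_0=\min\{\mu_T/2,\ \gamma/4\}$. We claim that, eventually, $\dot{\hat s}>0$ at almost every time at which $\hat s\le s_0$.

At almost every such time, $\dot{\hat s}=\omega\kappa\nabla h_i(\hat\theta)^Tv-\dot b$ for an index $i$ with $h_i(\hat\theta)=h(\hat\theta)$. Write $g=h(\theta)-b-\mu$, the smallest of $g_1,\dots,g_m$. By (19), $g_i\le g+Ca$ and $-g\ge\mu_T/4$.

Suppose that some $d$ with $|d|\le1$ and some $\delta_1\ge0$ satisfy $g_l+G_l^Td\ge g+\delta_1$ for $l=1,\dots,m$. Then (12) gives

$$G_i^Tv\ge\min\{0,g+\delta_1\}-g-Ca=\min\{-g,\delta_1\}-Ca .$$

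With (19), we obtain

$$\dot{\hat s}\ge\omega\kappa\big(\min\{\mu_T/4,\ \delta_1\}-Ca\big)-\dot b. \tag{31}$$

*Case 1: $b(T)>0$.* Take $d=0$ and $\delta_1=0$. Since $\kappa a=\mu/\kappa\to0$, the right side of (31) tends to $-\dot b(T)$. This is positive by Assumption 4.

*Case 2: $b(T)\le0$.* Eventually $h(\theta)\le b+s_0+Ca\le\gamma/2$ at the times under consideration. Lemmas 2 and 4 provide $d$ with $\delta_1=\delta$. The right side of (31) then tends to $+\infty$.

This proves the claim. Fix $t_1<T$ late enough for the claim and (30) to hold on $[t_1,T)$. On that interval $\hat s\ge\min\{\hat s(t_1),s_0\}>0$. Since $a\to0$, it follows that $\liminf_{t\to T}q>0$. By (4), $\dot\kappa$ is then bounded, which contradicts $\kappa\to\infty$ in finite time.

Thus $\kappa$ is bounded. By Lemmas 3 and 4, $q$ and the least eigenvalue of $Q$ are bounded away from zero. The signals $\Omega$ and $\dot\theta$ are bounded, and hence so are $\tau$ and $\theta$. The remaining states solve the linear filters (5)–(6) with bounded inputs, so they are bounded too. The solution therefore stays in a compact subset of $\mathcal D$, which contradicts the maximality of $T$. ∎

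## 6 Exact Safety for Drifting Barrier Functions

The safety argument uses no property of the nominal direction except $|u|\le1$. It also tolerates unknown time dependence in the barriers. In that setting we keep the dither active by taking $k=0$, so that $\mu\equiv\mu_0$.

**Theorem 3 (Drifting Barriers).** *Let $k=0$ and $\mu_0,\omega>0$. Let $b\le0$ be $C^1$ with $b$ and $\dot b$ bounded. Let $J(\theta,t)$ be locally Lipschitz and each $h_i(\theta,t)$ be $C^2$. Suppose that:*

- *$\nabla h_i$, $\nabla^2h_i$, $\partial_th_i$ and $\partial_t\nabla h_i$ are bounded on $\{(\theta,t):h(\theta,t)\ge-r-1\}$;*
- *Assumption 3 holds for every $t$ with the same $\gamma$.*

*Then, for every initial state as in Assumption 4, the solution exists on $[t_0,\infty)$ and*

$$\inf_{t\ge t_0}\big(h(\theta(t),t)-b(t)\big)>0 .$$

*The signals $\kappa$, $\Omega$, $\omega_{\rm f}$, $\dot\theta$, $1/a$ and $Q^{-1}$ are bounded.*

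*Proof.* The drift adds a bounded term to $\dot q$, so Lemma 3 is unchanged. The bounds on $z$ and $Q$ in the proof of Lemma 4 are also unchanged.

For $j\ge1$, the two equations in (17) gain the respective terms

$$\frac{\partial_th_j-z^T\partial_t\nabla h_j}{\Omega}\qquad\text{and}\qquad-\frac{Q\,\partial_t\nabla h_j}{\Omega}.$$

Since $1/\Omega\le C\kappa^{-3}\le Ca^{3/2}$, (16) gives $E_1=O(a^{3/2})$ and $E_2=O(a^{5/2})$. Hence $G_i-\nabla h_i=O(1/\kappa)$.

Suppose that $\kappa\to\infty$ as $t\to T$, where now $T\le\infty$. Then (18), the first estimate in (19), and (30) hold as before. Repeat Case 2 of Proposition 3 with $\mu_0$ in place of $\mu_T$. Eventually, at almost every time with $\hat s\le s_0$,

$$\dot{\hat s}\ge\omega\kappa\big(\min\{\mu_0/4,\delta\}-C/\kappa\big)-C>0 .$$

Thus $\liminf_{t\to T} q>0$. Since $\nu\le1+2/\mu_0$, (4) gives $\dot\kappa=0$ for large $\kappa$, a contradiction.

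So $\kappa$ is bounded, and the last paragraph of the proof of Proposition 3 gives $T=\infty$. The stated bounds follow from Lemma 3, (8), (15) and the lower bound on $Q$. ∎

## 7 Limits of Assignability

**Proposition 4.**

1. *If $h^0>0$, (10) holds, and $\theta(t)\to\theta^\circ$ with $h(\theta^\circ)=0$, then $|\theta(t)-\theta^\circ|\ge C^{-1}e^{-ct}$.*
2. *Consider any controller $\dot X=F(t,X,J(\theta),h(\theta))$, $\theta=\Theta(t,X)$, where $F$ and $\Theta$ are continuous and locally Lipschitz in all arguments but $t$. Apply it from the same initial state, with $\theta(0)=0$ and the same $J$, to the two barriers $h^\pm(\theta)=h^0\pm\theta_1$. If $h^\pm(\theta^\pm(t))\ge h^0$ on $[0,t_1]$ for both signs, then $\theta_1^\pm\equiv0$ on $[0,t_1]$. In particular, for $h^0<0$ the controller cannot achieve (10) for both barriers.*
3. *If $\theta(0)$ is a strict local maximizer of $h$ with $h^0<0$, then for small $\epsilon$ no continuous path satisfies (11).*
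4. *No bound on $|\dot\theta|$ that is independent of the maps is compatible with (11).*

*Proof.* For statement 1, $h$ is locally Lipschitz, so $h^0e^{-ct}\le h(\theta(t))\le C|\theta(t)-\theta^\circ|$.

For statement 2, the hypothesis says that $\theta_1^+\ge0\ge\theta_1^-$. Hence

$$|h^+(\theta^+)-h^-(\theta^-)|=|\theta_1^++\theta_1^-|\le|\theta_1^+-\theta_1^-|\le C|X^+-X^-| .$$

Gronwall's inequality gives $X^+=X^-$. So $\theta_1^+=\theta_1^-$, and both vanish.

For statement 3, choose a closed ball about $\theta(0)$ on which $h\le h^0$, with strict inequality on its boundary. For small $\epsilon$ we have $h<h^0-\epsilon$ on that boundary. A path to the safe set must cross it, and so violates (11).

For statement 4, take $h=-1+\theta_1/D$ and $\theta(0)=0$. The parameter must travel the distance $D$ by time $T_s$, and $D>0$ is arbitrary. ∎

Statement 3 shows that Assumption 3 cannot simply be dropped. Statement 4 explains why the speed of the algorithm has to adapt.

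## 8 Examples

Both examples apply the theorems directly; no simulations are reported.

### 8.1 Example 1: Quadratic $J$ and Affine $h$

Let $J$ be quadratic with positive definite Hessian and let $h$ be affine and nonconstant, as in [1]. Assumptions 1–3 hold for every $r$, with $\gamma=|\nabla h|$. The constrained minimizer $\theta^\circ$ is the only KKT point. By Lemma 5 it is regular, even when the unconstrained minimizer lies on the boundary.

From every initial condition, ESfES therefore satisfies (10) or (11), and $\theta(t)\to\theta^\circ$. Moreover $|\theta(t)-\theta^\circ|=O(e^{-kt})$, with bounded gain and frequency, unless $h^0>0$, $h(\theta^\circ)=0$ and $k>c$ all hold. In that case Proposition 4 shows that no trajectory satisfying (10) has this rate. On the class of [1], this determines exactly which pairs $(c,k)$ can be assigned, in every dimension.

### 8.2 Example 2: An Annular Safe Set

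Let $n=2$, $J=\theta_1$, $h_1=|\theta|^2-1$ and $h_2=4-|\theta|^2$. The safe set is not convex, and $h$ is maximal on a whole circle inside it. Assumptions 1–3 hold for $r<1$.

There are two KKT points. The minimizer $(-2,0)$ has multiplier $(0,1/4)$, and the saddle point $(1,0)$ has multiplier $(1/2,0)$. The Hessians of the Lagrangian there are $I/2$ and $-I$, so both points are regular by Lemma 5.

For every start with $h^0>0$ and every $k\le c$, the bound (10) holds and $\theta$ converges at rate $k$ to one of the two points. For $-1<h^0\le0$ and $\epsilon<1+h^0$, the same is true with (11) and any $k$. Our results do not exclude convergence to the saddle point.

## 9 Conclusion

Assignable attractivity is compatible with global convergence and with exact safety. One adaptive gain sets the speed, amplitude and frequency of ESfES, and it replaces all conditions on small or large design constants. The algorithm handles nonconvex problems with several measured constraints, and at regular limits it also assigns the convergence rate. Convergence under measurement noise and the treatment of plant dynamics are left open.

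## Appendix

### A.1 Proof of Lemma 1

The maximizer in the definition of $\Pi(y)$ is the projection of $y$ onto $\Delta$. So $\Pi$ is convex, and $\nabla\Pi$ is this projection, which is nonnegative and 1-Lipschitz.

The gradient in $w$ of the cost in (7) is 1-strongly monotone and locally Lipschitz in the data. Take two sets of data, with gradients $F_1,F_2$ and minimizers $v_1,v_2$. Adding the two optimality inequalities gives $|v_1-v_2|\le|F_1(v_2)-F_2(v_2)|$. This proves the Lipschitz property.

Let $M(y)=\max\{0,y_1,\dots,y_m\}=\max_{p\in\Delta}p^Ty$. Since $|p|\le1$ on $\Delta$, we have $M-\frac12\le\Pi\le M$. Compare the costs of $v$ and $d$ in (7), using $|d-u|\le2$. This gives $M(y(v))\le M(y(d))+\frac52$. Multiplication by $-a$ proves (12).

Optimality of $v$ gives

$$\sum_i\lambda_iG_i^T(d-v)\le(v-u)^T(d-v).$$

The vector $p=a\lambda$ is the projection of $y(v)$ onto a convex set containing $0$. Hence $p^Ty(v)\ge|p|^2\ge0$, that is, $\sum_i\lambda_i(g_i+G_i^Tv)\le0$. Adding the two inequalities proves (13).

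If $|v|<2$, the gradient of the cost vanishes at $v$, which is the first relation in (14). If $\sum_ip_i<1$, then $p$ is also the projection of $y(v)$ onto the nonnegative orthant. So $p_i=(y_i)_+$ and $\rho_i=a\big((y_i)_+-y_i\big)$, which gives the other two relations. ∎

### A.2 Proof of Lemma 2

Let $L$ bound all $|\nabla h_i|$ on $\mathcal C_r$. Set $\sigma=\gamma/(L+\gamma)$ and $\delta=\sigma\gamma/2$. If $h(\theta)>\gamma$, take $d=0$. Otherwise take $d=\sigma d_0$, with $d_0$ from Assumption 3.

If $h_i(\theta)\le h(\theta)+\gamma$, then $G_i^Td\ge\sigma\gamma/2=\delta$. For every other index,

$$h_i(\theta)+G_i^Td\ge h(\theta)+\gamma-\sigma(L+\gamma/2)=h(\theta)+\delta .\qquad∎$$

### A.3 Regular KKT Points

Error bounds of the following kind are classical; see [23]. We include a proof for completeness. At a KKT point $\theta^\circ$, let $\mathcal L=J-\sum_i\Lambda_i^\circ h_i$. Let $K$ be the cone of vectors $x$ with $\nabla h_i(\theta^\circ)^Tx\ge0$ for all active $i$, and with equality when $\Lambda_i^\circ>0$.

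**Lemma 5.** *Suppose the active gradients at $\theta^\circ$ are linearly independent. Then $\theta^\circ$ is regular in each of the following cases:*

1. *$x^T\nabla^2\mathcal L(\theta^\circ)x>0$ for all nonzero $x\in K$;*
2. *all active multipliers are positive, and the quadratic form of $\nabla^2\mathcal L(\theta^\circ)$ is nondegenerate on the subspace $K$.*

*Proof.* Independence makes the multiplier unique. If (9) fails, there is a sequence tending to $(\theta^\circ,\Lambda^\circ)$ along which $R$, divided by the distance to that point, tends to zero. Along a subsequence, the normalized increments converge to some $(x,l)\ne0$.

Passing to the limit in $R$, with all derivatives taken at $\theta^\circ$, gives $\nabla^2\mathcal L\,x=\sum_il_i\nabla h_i$. It also gives:

- $l_i=0$ for inactive $i$;
- $\nabla h_i^Tx=0$ when $\Lambda_i^\circ>0$;
- $\min\{l_i,\nabla h_i^Tx\}=0$ for the remaining $i$.

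Hence $x\in K$ and $x^T\nabla^2\mathcal L\,x=0$. In case 1 this forces $x=0$. In case 2, $\nabla^2\mathcal L\,x$ is orthogonal to $K$, which again forces $x=0$. Independence then gives $l=0$, a contradiction. ∎

### A.4 Proof of Theorem 1

Lemma 1 gives a unique maximal solution, and Proposition 3 shows that it is defined on $[t_0,\infty)$. Proposition 1 gives boundedness, the KKT property of limit points, and statement 2. For a convex program every KKT point is a global minimizer, so $J(\theta(t))\to J_s^*$. Statement 3 is Proposition 2. ∎

### A.5 Proof of Theorem 2

By Proposition 3 the solution remains in $\mathcal D$ for all $t\ge t_0$. Hence $h(\theta(t))>b(t)$.

If $h^0>0$, the envelope $h^0e^{-ct}$ has negative derivative, tends to zero, and satisfies $b(t_0)<h^0=h(\theta(t_0))$. So it meets Assumption 4, and (10) holds for $t\ge t_0$. On $[0,t_0]$, (10) holds because $\theta$ is constant.

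If $h^0\le0$, the envelope in (11) is $C^1$ and nonpositive, vanishes for $t\ge T_s$, and has $b(0)=h^0-\epsilon<h^0$. It also meets Assumption 4, which proves (11). ∎

## References

[1] A. Williams, M. Krstic, A. Scheinker. Local practical safe extremum seeking with assignable rate of attractivity to the safe set. arXiv:2404.08842, 2024.

[2] A. Williams, M. Krstic, A. Scheinker. Semiglobal safety-filtered extremum seeking with unknown CBFs. *IEEE Trans. Automat. Control* 70:1698–1713, 2025.

[3] A. Williams, J. Cortés, A. Scheinker. Generalized multi-constraint extremum seeking. arXiv:2510.06403, 2025.

[4] Q. Wang, P. McNamee, Z. Nili Ahmadabadi. Logarithmic barrier functions for practically safe extremum seeking control. arXiv:2604.03138, 2026.

[5] M. Krstic, H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica* 36, 2000.

[6] C. Labar, E. Garone, M. Kinnaert, C. Ebenbauer. Constrained extremum seeking: a modified-barrier function approach. *IFAC Symposium on Nonlinear Control Systems*, 2019.

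[7] X. Chen, J. I. Poveda, N. Li. Continuous-time zeroth-order dynamics with projection maps: model-free feedback optimization with safety guarantees. *IEEE Trans. Automat. Control* 70:5005–5020, 2025.

[8] Safe Newton-based extremum seeking for static maps with delayed output measurements. arXiv:2609.15537, 2026.

[9] I. Usmanova, Y. As, M. Kamgarpour, A. Krause. Log barriers for safe black-box optimization with application to safe reinforcement learning. arXiv:2207.10415, 2022.

[10] B. Guo, Y. Jiang, M. Kamgarpour, G. Ferrari-Trecate. Safe zeroth-order convex optimization using quadratic local approximations. arXiv:2211.02645, 2022.

[11] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62, 2017.

[12] A. Allibhoy, J. Cortés. Control-barrier-function-based design of gradient flows for constrained nonlinear programming. *IEEE Trans. Automat. Control* 69, 2024.

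[13] T. Luo, Y. Wu, F. Chen, H. Qi. Timed recovery safe gradient flows for constrained nonlinear programming. arXiv:2610.32089, 2026.

[14] A. K. Gkesoulis, H. E. Psillakis, G. C. Karras, C. P. Bechlioulis, K. P. Valavanis. Prescribed performance convex optimization with nonlinear inequality constraints. arXiv:2611.35998, 2026.

[15] D. Gadginmath, A. Allibhoy, F. Pasqualetti. Constricting tubes for prescribed-time safe control. arXiv:2603.17003, 2026.

[16] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 2002.

[17] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, K. Worthmann. A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790, 2026.

[18] A. Ilchmann, E. P. Ryan. Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise. *Automatica* 30, 1994.

[19] R. Suttner. Extremum seeking control with an adaptive dither signal. *Automatica* 101, 2019.

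[20] C. T. Yilmaz, M. Diagne, M. Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.

[21] B. Hunnekens, M. Haring, N. van de Wouw, H. Nijmeijer. A dither-free extremum-seeking control approach using 1st-order least-squares fits for gradient estimation. *IEEE Conference on Decision and Control*, 2014.

[22] M. Guay, D. Dochain. A time-varying extremum-seeking control approach. *Automatica* 51, 2015.

[23] W. W. Hager, M. S. Gowda. Stability in the presence of degeneracy and error estimation. *Math. Program.* 85, 1999.
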